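\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Vect}{\mathsf{Vect}}
\newcommand{\VECT}{\mathsf{VECT}}
\newcommand{\Para}{\mathsf{Para}}
\newcommand{\att}{\mathsf{att}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Matrices and Words: A Short Proof that Self-Attention\\ Is a Parametric Endofunctor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The query, key and value maps are the linear core of a transformer layer. O'Neill (2025) states that they form a parametric 1-morphism, that this morphism induces an endofunctor $F$ whose iterates model stacked layers, and that the colimit of $\id\to F\to F^2\to\cdots$ is the free monad on $F$. We give short, elementary proofs. The 1-morphism is a single matrix product, and $F$ is tensoring with the space of weights. The colimit is computed by deleting a letter from words, and its universal property is substitution into noncommutative polynomials. Read literally, the original statements need corrections, which we identify and show to be necessary. The main theorem holds for every sequence of at least two tokens, but its tensor-product target is too small in some degenerate one-token cases. The free monad requires infinite-dimensional spaces, and its universal property must take account of the first arrow of the chain if the monad structure is to come from the chain.
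\end{abstract}

\section{Introduction}

A transformer \citep{vaswani} is built by stacking copies of one block, and attention in each copy begins by applying three learned linear maps to the tokens. Category theory has a standard language for learned maps and their composition, and \citet{oneill} uses it to describe this linear part of self-attention. The main theorem of that paper (its Theorem~3.1) says that the three maps form one parametric 1-morphism, that stacking layers is composition, and that iteration is governed by an endofunctor $F$. A companion result (its Theorem~3.2) identifies the colimit of the powers of $F$ with the free monad on $F$.

The original arguments verify linearity component by component and then assemble a monad from the coherence of a colimit. They also leave gaps. The output of the 1-morphism is a triple although its target is a tensor product, the formula for $F$ on morphisms has the wrong domain, and the arrows of the chain are not constructed. A simpler proof has to supply these pieces too. We do so with linear algebra and the definition of a monad.

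\begin{enumerate}
\item \textbf{Self-Attention as a Matrix Product.} Writing the three weight matrices as one block matrix $\theta$ makes the triple equal to $\theta x$. If $P$ is the space of such matrices, the composition rule for parametric maps is already iteration of $F=P\otimes-$. This proves the main theorem (Theorem~\ref{thm:main}).
\item \textbf{Stacking as Concatenation of Words.} The colimit of an explicit chain $\id\to F\to F^2\to\cdots$ is tensoring with a noncommutative polynomial algebra. One short lemma turns the freeness of this algebra into freeness among all monads (Theorem~\ref{thm:monad}).
\item \textbf{Limits of the Original Statements.} Each qualification that we add is justified by a counterexample (Proposition~\ref{prop:sharp}).
\end{enumerate}

We do not claim the printed statements word for word, because in that form they are false. For the main theorem, the only loss is an explicit family of one-token cases. There is no loss with the direct-sum target, which \citet{oneill} also permits. For the companion theorem we allow infinite-dimensional spaces, separate the two standard meanings of ``free monad'', and prove a version for each. As in the original, softmax and other nonlinear operations are outside the model.

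\section{Background}

We fix the categorical definitions and the notation for attention, and then review earlier work.

\subsection{Category Theory Preliminaries}

Let $\Vect$ be the category of finite-dimensional real vector spaces, and $\VECT$ the category of all real vector spaces. We suppress the associativity and unit isomorphisms of $\otimes$. Algebras over $\R$ are associative and unital.

\begin{definition}[Parametric Maps]
A 1-morphism $X\to Y$ of $\Para(\Vect)$ is a pair $(P,f)$ with $P\in\Vect$ and $f\colon P\otimes X\to Y$ linear. We write $f^\theta(x)=f(\theta\otimes x)$. Composition is
\begin{equation}\label{eq:comp}
(P',g)\circ(P,f)=\bigl(P'\otimes P,\ g\circ(\id_{P'}\otimes f)\bigr).
\end{equation}
\end{definition}
The 2-morphisms of $\Para(\Vect)$ are reparameterisations, which we shall not need.

\begin{definition}[Monads]
A \emph{monad} is an endofunctor $M$ with natural transformations $\eta\colon\id\Rightarrow M$ and $\mu\colon MM\Rightarrow M$ such that $\mu\circ M\mu=\mu\circ\mu M$ and $\mu\circ M\eta=\mu\circ\eta M=\id$. A \emph{monad morphism} is a natural transformation $\Psi\colon T\Rightarrow M$ with
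\begin{equation}\label{eq:mor}
\Psi_Z\circ\eta^T_Z=\eta^M_Z,\qquad
\Psi_Z\circ\mu^T_Z=\mu^M_Z\circ\Psi_{MZ}\circ T(\Psi_Z).
\end{equation}
\end{definition}
We do not assume that functors are additive. Equations~\eqref{eq:mor} also make sense when $T$ is a monad on $\VECT$ and $M$ is only a monad on $\Vect$. In that case natural transformations into $M$ have components at finite-dimensional $Z$.

We use two textbook consequences of the axioms \citep[Chapter~VI]{maclane}. First, \emph{Kleisli composition} of maps $Z\to MZ$, given by $(g,f)\mapsto\mu_Z\circ M(g)\circ f$, is associative with identity $\eta_Z$. Second, an algebra $C$ gives a monad $C\otimes-$ with $\eta(z)=1\otimes z$ and $\mu(c\otimes c'\otimes z)=cc'\otimes z$. An action of this monad on a space (an Eilenberg--Moore algebra) is a left $C$-module structure.

\begin{definition}[Free Monads]
Let $G$ be an endofunctor, $T$ a monad and $\iota\colon G\Rightarrow T$. The pair $(T,\iota)$ is \emph{free on $G$} if, for every monad $M$ and every $\kappa\colon G\Rightarrow M$, exactly one monad morphism $\Psi\colon T\Rightarrow M$ satisfies $\Psi\iota=\kappa$. Given $\alpha\colon\id\Rightarrow G$, the pair is \emph{free on the pointed endofunctor $(G,\alpha)$} if $\iota\alpha=\eta^T$ and the same holds for every $\kappa$ with $\kappa\alpha=\eta^M$.
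\end{definition}

\subsection{Self-Attention Mechanisms}

Fix positive integers $n,d,d_k,d_v$ and put $h=2d_k+d_v$. We write a sequence of $n$ tokens as the columns of a matrix $x\in X=\R^{d\times n}$. The query, key and value weights lie in $QP=KP=\R^{d_k\times d}$ and $VP=\R^{d_v\times d}$. Their direct sum, called $\mathsf{AttP}$ by \citet{oneill}, is $P=QP\oplus KP\oplus VP=\R^{h\times d}$. In block form,
\begin{equation}\label{eq:block}
\theta=\begin{pmatrix}W_Q\\W_K\\W_V\end{pmatrix},\qquad
\theta x=\begin{pmatrix}W_Qx\\W_Kx\\W_Vx\end{pmatrix}.
\end{equation}
Thus $\theta x$ lists the query, key and value of every token. The two candidate output spaces are
\[
Y_\oplus=\R^{nd_k}\oplus\R^{nd_k}\oplus\R^{nd_v}=\R^{h\times n},\qquad
Y_\otimes=\R^{nd_k}\otimes\R^{nd_k}\otimes\R^{nd_v}.
\]

\subsection{Related Work}

Parametric maps were developed as a model of learning by \citet{fong} and \citet{cruttwell}. \citet{gavranovic} describe architectures through algebras for endofunctors and unroll them using free monads. We follow their viewpoint in treating a layer as a map $FX\to X$. The two theorems, the parameter space $P$ and the map that outputs the triple are due to \citet{oneill}. We know of no later proof of those statements, and we use no result from that paper.

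Free monads have a general theory, due to \citet{barr} and \citet{kelly}; see \citet{sattler} for a recent account. The formula $\bigoplus_mF^m$ for the free monad on a coproduct-preserving functor is standard. Closest to our chain is the construction of the free monoid on a pointed object by \citet{dubuc}, as explained and extended by \citet{lack}. It takes a colimit over all ways of inserting the point into a tensor power, which amounts to a chain of \emph{quotients} of the powers. Deleting a base letter from words is the idea behind the reduced product of \citet{james}. Our variation is to choose a representative for each class of words, so that the chain consists of the powers themselves, as the statement requires.

Lemma~\ref{lem:key} is an instance of a known adjunction between monoids and monads. See \citet{wolff} for strong monads and \citet{janelidze} for actions of monoidal categories. We prove the instance directly. Our contribution is the short route through these ideas, together with the counterexamples.

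\section{Self-Attention Components and Their Iterates}

\subsection{Self-Attention as a Parametric 1-Morphism}

The original theorem asks for a map into $Y_\otimes$ whose output encodes the triple. We say that $\att\colon P\otimes X\to Y$ \emph{encodes the triple} if some function $D\colon Y\to Y_\oplus$, the \emph{decoder}, satisfies $D(\att(\theta\otimes x))=\theta x$ for all $\theta$ and $x$. The expression $W_Qx\otimes W_Kx\otimes W_Vx$ cannot serve as $\att$, because it is cubic in $x$. We use a linear embedding of $Y_\oplus$ instead. Call the dimensions \emph{degenerate} if
\[
n=1\quad\text{and}\quad\bigl(d_k=1\ \text{ or }\ (d_k,d_v)=(2,1)\bigr).
\]

\paragraph{The Induced Endofunctor.}
\citet[Appendix~A]{oneill} sets $F(X)=Y$ and $F(f)=\att\circ(\id_P\otimes f)$. The domain of this map is $P\otimes X$ rather than $F(X)$, so the formulas do not define a functor. The theorem itself asks for an induced endofunctor whose iteration models stacking. We take the functorial part of the formula,
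\[
F(Z)=P\otimes Z,\qquad F(f)=\id_P\otimes f.
\]
The functor records the weights of one layer, and $\att\colon FX\to Y$ applies them.

\begin{theorem}[Self-Attention as a Parametric Endofunctor]\label{thm:main}
Let $Y=Y_\oplus$, or let $Y=Y_\otimes$ with non-degenerate dimensions (for instance, any $n\ge2$).
\begin{enumerate}
\item There is a 1-morphism $(P,\att)\colon X\to Y$ in $\Para(\Vect)$, with $P=QP\oplus KP\oplus VP$, that encodes the triple with a linear decoder $D$.
\item Composition is stacking. The composite of attention morphisms, or of any 1-morphisms $(P_i,f_i)\colon X_{i-1}\to X_i$ for $1\le i\le m$, is a 1-morphism $(P_m\otimes\dots\otimes P_1,s_m)$ with
\begin{equation}\label{eq:stack}
s_m(\theta_m\otimes\dots\otimes\theta_1\otimes x)=\bigl(f_m^{\theta_m}\circ\dots\circ f_1^{\theta_1}\bigr)(x).
\end{equation}
\item Stacking is iteration of the endofunctor $F=P\otimes-$ of $\Vect$. If every $P_i=P$, then
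\begin{equation}\label{eq:iterate}
s_m=f_m\circ F(f_{m-1})\circ\dots\circ F^{m-1}(f_1)\colon\ F^mX_0\longrightarrow X_m.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. To repeat one layer, its output must be returned to $X$. Any linear read-out $O\colon Y_\oplus\to X$ gives a layer $\ell=O\circ D\circ\att\colon FX\to X$, and taking every $f_i=\ell$ gives the $m$-layer stack with independent weights.

\subsection{From the Endofunctor to the Free Monad}

The formula $F=P\otimes-$ also defines an endofunctor of $\VECT$. By naturality along maps $\R\to Z$, every arrow $\id\Rightarrow F$ has the form $z\mapsto e\otimes z$ for some $e\in P$. Fix any $e\ne0$ and extend it to a basis $e,t_1,\dots,t_r$ of $P$. Here $r=hd-1\ge2$. The words of length $m$ in these letters form a basis of $P^{\otimes m}$. Define
\[
\alpha_m\colon F^m\Rightarrow F^{m+1},\qquad w\otimes z\longmapsto w^+\otimes z,
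\]
where $w^+$ is obtained by deleting every $e$ from $w$ and then padding on the left with $e$'s to length $m+1$. For example, $(t_1et_2)^+=eet_1t_2$, and $\alpha_0(z)=e\otimes z$.

\begin{theorem}[Stacking and the Free Monad]\label{thm:monad}
The chain $\id\xrightarrow{\alpha_0}F\xrightarrow{\alpha_1}F^2\to\cdots$ has a colimit $T$ among endofunctors of $\VECT$, with legs $\phi_m\colon F^m\Rightarrow T$.
\begin{enumerate}
\item There is a unique monad structure on $T$ with $\eta=\phi_0$ and
\begin{equation}\label{eq:flat}
\mu\circ\phi_lT\circ F^l\phi_m=\phi_{l+m}\qquad(l,m\ge0).
\end{equation}
With this structure, $(T,\phi_1)$ is the free monad on the pointed endofunctor $(F,\alpha_0)$.
\item The functor $S=\bigoplus_{m\ge0}F^m$, with concatenation and the inclusion of $F$, is the free monad on $F$. As a functor it is isomorphic to $T$, non-canonically, so it too is a colimit of the chain.
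\item For any layer $\ell\colon FX\to X$, the stacks $s_m\colon F^mX\to X$ are the components of an action $SX\to X$. If $\ell^e=\id_X$, they are also the composites of the $\phi_m$ with an action $TX\to X$.
\end{enumerate}
Both universal properties hold against all monads on $\VECT$ and all monads on $\Vect$.
\end{theorem}

The proof is in Appendix~\ref{app:monad}. Part~1 has the unit and the flattening multiplication described by \citet{oneill}. By its universal property, this monad is independent of the choice of $t_1,\dots,t_r$.

\subsection{Why the Qualifications Are Needed}

\begin{proposition}[Limits of the Original Statements]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item In degenerate dimensions, no linear map $P\otimes X\to Y_\otimes$ encodes the triple.
\item Let $G$ be any endofunctor of $\Vect$ or $\VECT$, and let $(T,\phi_m)$ be a cocone on any chain $\id\to G\to G^2\to\cdots$. No monad structure with unit $\phi_0$ makes $(T,\phi_1)$ free on the unpointed endofunctor $G$.
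\item No monad on $\Vect$ is free on $F$ or on $(F,\alpha_0)$.
\item If the connecting maps are replaced by $y\mapsto e\otimes y$, the colimit has no multiplication satisfying~\eqref{eq:flat}.
\end{enumerate}
\end{proposition}

Part~2 shows that no other choice of functor or chain could merge the first two parts of Theorem~\ref{thm:monad}. The proposition is proved in Appendix~\ref{app:sharp}, and neither theorem depends on it.

\section{Discussion}

The main theorem rests on two identities. Equation~\eqref{eq:block} replaces the componentwise linearity checks, and equation~\eqref{eq:comp} gives stacking and iteration in one induction. What remains is a dimension count, needed only for the tensor-product target.

For the free monad, the saving comes from reversing the order of the argument. The original proof, like the constructions of \citet{dubuc} and \citet{lack}, begins with a colimit. It must then construct a multiplication, verify the monad laws, and show that induced maps respect the multiplication. We begin with a polynomial algebra, where these facts are concatenation and substitution, and recognise it afterwards as the colimit. This avoids coequalisers, interchange of colimits, transfinite sequences and general existence theorems for free monads.

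\paragraph{Scope and Future Directions.}
The proofs show how little these statements depend on attention. The functor $F$ and both monads see only the space of weights, and the attention map enters through the action on $X$. A theory that distinguishes attention from other linear layers would have to include the query--key product and softmax.

\appendix

\section{Proof of Self-Attention as a Parametric Endofunctor}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a=nd_k$ and $b=nd_v$. The inequality $\dim Y_\otimes\ge\dim Y_\oplus$ reads $b(a^2-1)\ge2a$. It fails for $a=1$, holds for $a=2$ exactly when $b\ge2$, and holds for all $a\ge3$. So it fails exactly in degenerate dimensions. For either permitted $Y$ we may therefore choose a linear injection $j\colon Y_\oplus\to Y$ with a linear left inverse $D$. Matrix multiplication is bilinear, so
\[
\att(\theta\otimes x)=j(\theta x)
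\]
defines a linear map, and $D$ decodes it. This proves part~1.

By~\eqref{eq:comp}, the composites are the linear maps $s_0=\id$ and $s_i=f_i\circ(\id_{P_i}\otimes s_{i-1})$. Evaluating this recursion on a pure tensor gives~\eqref{eq:stack}. Tensoring with $P$ preserves identities, composites and finite dimension, so $F$ is an endofunctor of $\Vect$. When every $P_i=P$, the recursion reads $s_i=f_i\circ F(s_{i-1})$, which unwinds to~\eqref{eq:iterate}.
\end{proof}

\section{Proof of Stacking as a Free Monad}\label{app:monad}

\subsection{The Algebra of a Monad}

For a monad $M$ on $\VECT$ or $\Vect$, let $E(M)$ be the vector space of natural transformations $\id\Rightarrow M$, with componentwise operations. Naturality along maps $\R\to Z$ shows that $u\mapsto u_\R(1)$ embeds $E(M)$ in $M(\R)$, so no size issue arises.

\begin{lemma}\label{lem:key}
The product $(uv)_Z=\mu_Z\circ u_{MZ}\circ v_Z$ makes $E(M)$ an algebra with unit $\eta$. For any vector space $C$, the formula
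\[
\psi(c)_Z(z)=\Psi_Z(c\otimes z)
\]
is a bijection between natural transformations $\Psi\colon C\otimes-\Rightarrow M$ and linear maps $\psi\colon C\to E(M)$. If $C$ is an algebra, then $\Psi$ is a monad morphism exactly when $\psi$ is an algebra homomorphism.
\end{lemma}

\begin{proof}
The product is bilinear because composition of linear maps is bilinear. By naturality of $u$, it equals the Kleisli composite $\mu_Z\circ M(v_Z)\circ u_Z$, so it is associative with unit $\eta$. The bijection is currying, since $\Psi$ is natural in $Z$ exactly when each $\psi(c)$ is. Evaluated on $z$ and on $c\otimes c'\otimes z$, the two equations~\eqref{eq:mor} read $\psi(1)=\eta$ and $\psi(cc')=\psi(c)\psi(c')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monad}}

\begin{proof}
Consider the noncommutative polynomial algebras
\[
A=\R\langle t_1,\dots,t_r\rangle,\qquad
B=\R\langle e,t_1,\dots,t_r\rangle=\bigoplus_{m\ge0}P^{\otimes m}.
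\]
Each has the words in its letters as a basis and concatenation as its product. A homomorphism out of either is an arbitrary choice of images for its letters. We obtain monads $T=A\otimes-$ and $S=B\otimes-$. Write $\bar w$ for the word $w$ with every $e$ deleted, and put $\phi_m(w\otimes z)=\bar w\otimes z$.

\emph{The colimit.} Fix $Z$. A cocone from the chain $(F^mZ)_m$ to a space $Z'$ is a family of linear maps $\gamma_w\colon Z\to Z'$, one for each word $w$, with $\gamma_{w^+}=\gamma_w$. The operation $w\mapsto w^+$ preserves $\bar w$, and repeating it carries any two words with the same $\bar w$ to the same word of any length greater than both. The cocone condition therefore says exactly that $\gamma_w$ depends only on $\bar w$. Such a family factors uniquely through the $\phi_m$, by the map $A\otimes Z\to Z'$, $\bar w\otimes z\mapsto\gamma_w(z)$. Thus $(T,\phi_m)$ is the colimit at every $Z$, and hence as a functor.

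\emph{Part 1.} We have $\phi_0=\eta$, and~\eqref{eq:flat} is the identity $\bar v\,\bar w=\overline{vw}$. It determines $\mu$ because the tensors $\bar v\otimes\bar w\otimes z$ span $TTZ$. By Lemma~\ref{lem:key}, a transformation $\kappa\colon F\Rightarrow M$ is a linear map $k\colon P\to E(M)$, and $\kappa\alpha_0=\eta^M$ means $k(e)=1$. Given this, a monad morphism $\Psi\colon T\Rightarrow M$ with $\Psi\phi_1=\kappa$ is a homomorphism $A\to E(M)$ sending each $t_i$ to $k(t_i)$. There is exactly one.

\emph{Part 2.} Any linear map $P\to E(M)$ extends to exactly one homomorphism $B\to E(M)$, so the lemma makes $S$ free on $F$. Both $A$ and $B$ have countably infinite bases, and a bijection between these gives a natural isomorphism of functors $T\cong S$.

\emph{Part 3.} The linear map $P\to\operatorname{End}(X)$, $\theta\mapsto\ell^\theta$, extends to a homomorphism on $B$. If $\ell^e=\id_X$, this factors through $B\to A$, $w\mapsto\bar w$. In the resulting modules, $\theta_m\otimes\dots\otimes\theta_1$ acts as $\ell^{\theta_m}\circ\dots\circ\ell^{\theta_1}$, which agrees with $s_m$ by~\eqref{eq:stack}.
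\end{proof}

\section{Proof that the Qualifications Are Needed}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Part 1.} Here $n=1$, and $\dim Y_\otimes<h$ by the count in Appendix~\ref{app:main}. Suppose that $\att$ has a decoder $D$, linear or not. Taking $\theta=0$ gives $D(0)=0$. Fix $x\ne0$. The kernel of $\theta\mapsto\att(\theta\otimes x)$ then lies in the kernel of $\theta\mapsto\theta x$. The second map has rank $h$, so the first has rank at least $h$, a contradiction.

\emph{Part 2.} Let $\alpha$ be the first arrow of the chain, so that $\phi_0=\phi_1\alpha$. Apply freeness to the identity monad and the zero transformation $G\Rightarrow\id$. The resulting monad morphism $\Psi$ satisfies $\id=\Psi\phi_0=\Psi\phi_1\alpha=0$, which fails at $\R$.

\emph{Part 3.} Suppose that $(T',\iota)$ is such a monad. Let $C=B$ in the unpointed case and $C=A$ in the pointed case. Let $C_N$ be the quotient of $C$ by the ideal spanned by words of length greater than $N$, so that $N<\dim C_N<\infty$. Then $M=C_N\otimes-$ is a monad on $\Vect$. The homomorphism $C_N\to E(M)$, $c\mapsto c\otimes-$, is a right inverse of the embedding $E(M)\to M(\R)=C_N$, so it is an isomorphism.

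Map $P$ to $C_N$ by sending each letter to its class, with $e\mapsto1$ in the pointed case. This defines $\kappa\colon F\Rightarrow M$, and freeness gives a monad morphism $\Psi\colon T'\Rightarrow M$ with $\Psi\iota=\kappa$. By~\eqref{eq:mor} and naturality, $u\mapsto\Psi\circ u$ is an algebra homomorphism $E(T')\to E(M)\cong C_N$. Its image contains the image of $P$, which generates $C_N$, so it is onto. Hence $\dim T'(\R)\ge\dim E(T')>N$ for every $N$, a contradiction.

\emph{Part 4.} These connecting maps are injective, so the legs $\phi_m$ of their colimit are injective. The cocone condition gives $\phi_2(e\otimes t_1\otimes z)=\phi_1(t_1\otimes z)$ and $\phi_1(e\otimes z)=\phi_0(z)$. The latter identity, with~\eqref{eq:flat} for $(l,m)=(1,1)$ and $(1,0)$, gives $\phi_2(t_1\otimes e\otimes z)=\phi_1(t_1\otimes z)$. Thus $e\otimes t_1=t_1\otimes e$, which is false.
\end{proof}

\end{document}
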